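# On the convergence of the projected gradient method with unbounded stepsizes for convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a convex problem which has solutions, the projected gradient method with an Armijo search generates a convergent sequence if the stepsizes tried before projecting stay between two positive constants. We determine how fast the upper constant may grow. It is replaced by a nondecreasing sequence $B_k$ with $B_k/k$ nonincreasing. For each concave modulus of continuity of the gradient on the feasible set, we give a series test on $B_k$ which ensures convergence of the whole sequence. For the search along the feasible direction the test is also necessary, under a monotonicity condition. For this search, convergence holds on all solvable convex problems with Lipschitz gradient if and only if $B_k=o(k)$. For $\nu$-Hölder gradients, with $0<\nu<1$ and $B_k/k^\nu$ eventually monotone, it holds if and only if $\sum_k(B_k^2/k^{1+\nu})^{1/(1-\nu)}<\infty$. For merely continuous gradients it holds if and only if $B_k$ is bounded. The counterexamples have compact feasible sets in $\mathbb R^4$.

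**Key words:** projected gradient method, Armijo search, unbounded stepsizes, quasi-Fejér convergence.

## 1 Introduction

### 1.1 The problem

Let $f:\mathbb R^n\to\mathbb R$ be convex and continuously differentiable, and let $C\subset\mathbb R^n$ be nonempty, closed and convex. We study the problem

$$\min f(x)\quad\text{s.t. } x\in C. \tag{1}$$

Iusem [10, Theorem 1] proved that if (1) has solutions, then the iterates of the projected gradient method with an Armijo search converge to one of them. His theorem requires a fixed upper bound on the stepsize used before projecting. The same bound appears as a safeguard in the spectral projected gradient method [5]. We show that the bound may tend to infinity, and we find the admissible speed in terms of the smoothness of $f$.

### 1.2 The projected gradient method with bounded stepsizes

Fix $\sigma\in(0,1)$, and let $P_C$ be the orthogonal projection onto $C$. For $x\in C$ and $\beta>0$ put

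$$d(x,\beta)=P_C(x-\beta\nabla f(x))-x,\qquad \delta(x,\beta)=-\langle\nabla f(x),d(x,\beta)\rangle .$$

A pair $(\beta,\gamma)$ with $\gamma\in(0,1]$ is *acceptable* at $x$ if

$$f(x+\gamma d(x,\beta))\le f(x)-\sigma\gamma\,\delta(x,\beta). \tag{2}$$

**Initialization.** Choose $x^1\in C$.

**Iterative step.** Stop if $x^k$ solves (1). Otherwise choose a trial stepsize $\bar\beta_k>0$ and set $x^{k+1}=x^k+\gamma_kd(x^k,\beta_k)$, with $(\beta_k,\gamma_k)$ given by one of two options.

i) *Search along the feasible direction:* $\beta_k=\bar\beta_k$, and $\gamma_k$ is the largest of $1,\frac12,\frac14,\dots$ for which the pair is acceptable.

ii) *Search along the projection arc:* $\gamma_k=1$, and $\beta_k$ is the largest of $\bar\beta_k,\bar\beta_k/2,\bar\beta_k/4,\dots$ for which the pair is acceptable.

For $C=\mathbb R^n$ both options give the steepest descent method, whose full convergence is proved in [8] and [12]. The constrained case is treated in [10], with $0<\inf\bar\beta_k\le\sup\bar\beta_k<\infty$ for option (i) and constant $\bar\beta_k$ for option (ii). There are related results for generalized convex objectives [14], scaled projections [7] and inexact projections [1]. The forward-backward method in Hilbert spaces is covered in [4] and, with variable metrics, in [13], where option (i) is an instance of rule LS3. All these results use bounded stepsizes.

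If (2) is replaced in option (ii) by the more demanding test of [3], the distance to each solution is nonincreasing whatever the stepsize. With the Armijo test this distance may increase, and the known proofs bound the increase by a multiple of $\beta_k(f(x^k)-f(x^{k+1}))$. Boundedness of $\beta_k$ is what makes these terms summable.

Some restriction is to be expected. For compact $C$, letting $\beta\to\infty$ turns $d(x,\beta)$ into a Frank–Wolfe direction. Bolte, Combettes and Pauwels [6] showed that Frank–Wolfe iterates can fail to converge under open-loop, closed-loop and exact line search rules. We know of no published result locating the transition between the two behaviors.

### 1.3 The projected gradient method with growing stepsizes

A *growth bound* is a positive nondecreasing sequence $\{B_k\}_{k\ge1}$ such that $B_k/k$ is nonincreasing. A run of the method *obeys* $\{B_k\}$ if

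$$\inf_k\bar\beta_k>0\qquad\text{and}\qquad\bar\beta_k\le B_k\ \text{ for all }k.$$

Within these limits the trial stepsizes are arbitrary. We call $\{B_k\}$ *safe* for a class of problems if, on every problem of the class which has solutions, every run of option (i) obeying $\{B_k\}$ stops at a solution or converges to one. Classes include problems of all dimensions.

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. Thus $\omega(s)/s$ is nonincreasing, and $\omega(cs)\le c\,\omega(s)$ for $c\ge1$. Problem (1) is of *class $\omega$* if, for some $L>0$,

$$\|\nabla f(x)-\nabla f(y)\|\le L\,\omega(\|x-y\|)\qquad\text{for all }x,y\in C. \tag{3}$$

For $M>0$ define

$$\rho_k(M)=\max\{\rho\in[0,1]:\ \rho\le MB_k\,\omega(\rho/k)\}. \tag{4}$$

Our test is

$$\sum_{k\ge2}\rho_k(M)^2\,\frac{B_k-B_{k-1}}{B_k}<\infty\qquad\text{for every }M>0. \tag{T}$$

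Theorem 1 shows that (T) ensures convergence on solvable problems of class $\omega$, for both options. Every bounded $\{B_k\}$ satisfies (T). Theorem 2 shows that (T) is necessary for safety whenever each sequence $\{\rho_k(M)\}_k$ is eventually monotone.

Corollary 1 makes the test explicit. For Lipschitz gradients it reads $B_k=o(k)$. For $\nu$-Hölder gradients with $0<\nu<1$, a growth bound which equals $k^\nu/(\log k)^a$ for large $k$ is safe exactly when $a>(1-\nu)/2$. None of these thresholds depends on $\sigma$.

## 2 Preliminaries

The first three propositions are standard. We begin with the quasi-Fejér convergence theorem, in the form given in [10, Proposition 1].

**Proposition 1.** *Let $S\subset\mathbb R^n$ be nonempty. Suppose that $\|x^{k+1}-y\|^2\le\|x^k-y\|^2+\epsilon_k$ for all $y\in S$ and all $k$, where $\epsilon_k\ge0$ and $\sum\epsilon_k<\infty$. Then $\{x^k\}$ is bounded, and if it has a cluster point in $S$, it converges to that point.*

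**Proposition 2.** *Suppose that $x\in C$ does not solve (1). Let $\beta>0$, $d=d(x,\beta)$, $\delta=\delta(x,\beta)$ and $y\in C$.*

*i) We have $\beta(f(x)-f(y))\le\beta\delta-\|d\|^2+\langle d,y-x\rangle$, and $0<\|d\|^2\le\beta\delta$.*

*ii) The number $G=\delta/\|d\|$ satisfies $0<G\le\|\nabla f(x)\|$ and $f(x)-f(y)\le\beta G^2+G\|x-y\|$.*

*iii) If $(\beta,\gamma)$ is not acceptable at $x$, then some $\xi\in C$ satisfies $\|\xi-x\|\le\gamma\beta G$ and $\|\nabla f(\xi)-\nabla f(x)\|>(1-\sigma)G$.*

**Proof.** i) The characterization of the projection gives $\langle d+\beta\nabla f(x),\,y-x-d\rangle\ge0$. Expanding, and using $f(x)-f(y)\le\langle\nabla f(x),x-y\rangle$, we get the first inequality. It shows that $d\neq0$, since $x$ is not a solution. With $y=x$ it gives $\|d\|^2\le\beta\delta$.

ii) The bound on $G$ is the Cauchy–Schwarz inequality. By (i), $\|d\|\le\beta G$, so $\delta\le\beta G^2$. Insert these two bounds in $f(x)-f(y)\le\delta+\|d\|\,\|x-y\|/\beta$.

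iii) By the mean value theorem, some $\xi\in[x,x+\gamma d]$ has $\langle\nabla f(\xi),d\rangle>-\sigma\delta$. Hence $\langle\nabla f(\xi)-\nabla f(x),d\rangle>(1-\sigma)\delta$. Divide by $\|d\|$, and note that $\|\xi-x\|\le\gamma\|d\|\le\gamma\beta G$. ∎

It follows that both searches terminate. Indeed, along an infinite sequence of rejected pairs we would have $\gamma\beta\to0$, hence $\xi\to x$ and $G\to0$. By (ii), $x$ would be a solution.

From now on we write
$$t_k=\gamma_k\beta_k,\qquad T_k=\sum_{j<k}t_j,\qquad \Delta_k=f(x^k)-f(x^{k+1})>0 .$$

**Proposition 3.** *For both options and all $y\in C$,*

$$\|x^{k+1}-x^k\|^2\le t_k\Delta_k/\sigma, \tag{5}$$

$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2-2t_k\big(f(x^k)-f(y)\big)+\frac2\sigma\beta_k\Delta_k. \tag{6}$$

**Proof.** Let $d=d(x^k,\beta_k)$ and $\delta=\delta(x^k,\beta_k)$. By (2), $\gamma_k\delta\le\Delta_k/\sigma$. Then $\gamma_k^2\|d\|^2\le t_k\gamma_k\delta$ gives (5). Next, Proposition 2(i) yields
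$$\|x^{k+1}-y\|^2-\|x^k-y\|^2=\gamma_k^2\|d\|^2-2\gamma_k\langle d,y-x^k\rangle\le-2t_k\big(f(x^k)-f(y)\big)+2\beta_k\gamma_k\delta,$$
which gives (6). ∎

We also need a consequence of the test. By concavity of $\omega$, the numbers $\rho\ge0$ with $\rho\le MB_k\omega(\rho/k)$ form an interval containing $0$. If $\rho_k(M)<1$, this interval is $[0,\rho_k(M)]$.

**Proposition 4.** *If a growth bound satisfies (T), then $\rho_k(M)\to0$ for every $M>0$, and $B_k/k\to0$.*

**Proof.** For bounded $\{B_k\}$, the first claim follows from $\rho_k(M)\le MB_k\omega(1/k)$.

Let $B_k\to\infty$, and suppose that $\rho_k(M)\ge\epsilon>0$ for infinitely many $k$. For such a $k$, let $i$ be the least index with $B_i\ge B_k/2$. Note that $i\to\infty$ as $k\to\infty$. For $i\le j\le k$ we have $\epsilon\le MB_k\omega(\epsilon/k)\le2MB_j\omega(\epsilon/j)$, so $\rho_j(2M)\ge\epsilon$. Therefore
$$\sum_{j=i}^k\rho_j(2M)^2\,\frac{B_j-B_{j-1}}{B_j}\ge\epsilon^2\,\frac{B_k-B_{i-1}}{B_k}\ge\frac{\epsilon^2}2,$$
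which contradicts (T).

Finally, $\rho_k(M)<1$ implies $1>MB_k\omega(1/k)\ge M\omega(1)B_k/k$. Since $M$ is arbitrary, $B_k/k\to0$. ∎

## 3 Convergence properties with growing stepsizes

The proof in [10] discards the negative term in (6). We use that term to pay for the growth of $B_k$. This can be done directly when $t_k$ is large compared with $B_k/k$. For the other iterations we extract information from the last pair rejected by the search.

Put $\mu=4/\sigma$, and call iteration $k$ *short* if $t_k<\mu B_k/k$.

**Proposition 5.** *Assume (3) and (T), and consider an infinite run of either option obeying $\{B_k\}$. Let $\rho_k=\rho_k(M)$ with $M=2\mu L/(1-\sigma)$. There exists $k_0\ge2$ such that, for every short iteration $k\ge k_0$ and every $y\in C$,*

$$B_k\big(f(x^k)-f(y)\big)\le\rho_k^2+\rho_k\|x^k-y\|. \tag{7}$$

**Proof.** By Proposition 4, we can choose $k_0\ge2$ so that $\rho_k<1$ and $\mu B_k/k<\inf_j\bar\beta_j$ for $k\ge k_0$. If such a $k$ is short, then $t_k<\bar\beta_k$, so the search has rejected at least one pair. In both options, the last rejected pair $(\beta,\gamma)$ has $\gamma\beta=2t_k$ and $\beta\le B_k$.

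Let $G$ be associated with $x^k$ and this $\beta$ as in Proposition 2. By Proposition 2(iii) and (3),
$$(1-\sigma)G<L\,\omega(2t_kG)\le2\mu L\,\omega(B_kG/k).$$
Thus $\rho=B_kG$ satisfies $\rho\le MB_k\omega(\rho/k)$. Since $\rho_k<1$, we get $B_kG\le\rho_k$. Now multiply the last inequality of Proposition 2(ii) by $B_k$. ∎

**Theorem 1.** *Assume that problem (1) has solutions and is of class $\omega$, and let $\{B_k\}$ be a growth bound satisfying (T). Then every run of option (i) or option (ii) which obeys $\{B_k\}$ either stops at a solution or converges to a solution.*

**Proof.** Only infinite runs need attention. Let $f^*$ be the optimal value and $h_k=f(x^k)-f^*$. The sequence $\{h_k\}$ is positive and decreasing. Take $\rho_k$ and $k_0$ from Proposition 5.

Suppose first that $\sum t_k<\infty$. By (5) and the Cauchy–Schwarz inequality, $\sum\|x^{k+1}-x^k\|<\infty$, so $x^k$ converges to some $\bar x\in C$. Since $\sum B_k/k=\infty$, infinitely many iterations are short. Divide (7) by $B_k$ and take limits along these iterations. As $\rho_k\to0$, we get $f(\bar x)\le f(y)$ for all $y\in C$.

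Suppose from now on that $\sum t_k=\infty$. We will prove that $\sum B_k\Delta_k<\infty$.

Define $X:[0,\infty)\to C$ and $H:[0,\infty)\to[0,\infty)$ by $X(T_k)=x^k$, $H(T_k)=h_k$ and linear interpolation. Then $H$ is decreasing, and $f(X(s))-f^*\le H(s)$ by convexity. Inequality (5) says that $\|X'\|^2\le-H'/\sigma$ between the nodes. As in the usual energy estimate for gradient flows (see [2]), the Cauchy–Schwarz inequality gives

$$\|X(s)-x^k\|^2\le(s-T_k)\,\big(h_k-H(s)\big)/\sigma\qquad(s\ge T_k). \tag{8}$$

Put $s_k=T_k+\mu B_k$ and $E_k=B_k(h_k-H(s_k))\ge0$. Let $k\ge k_0$ be short. Applying (7) with $y=X(s_k)$, and then (8), we obtain
$$E_k\le\rho_k^2+\rho_k\sqrt{\mu E_k/\sigma}\le\rho_k^2+\frac{\mu}{2\sigma}\rho_k^2+\frac{E_k}2 .$$
Hence $h_k\le H(s_k)+(2+\mu/\sigma)\rho_k^2/B_k$.

For $k\ge2$ let $b_k=B_k-B_{k-1}$. Since $B_k/k$ is nonincreasing, $0\le b_k\le B_k/k$. Thus $b_k\le t_k/\mu$ if $k$ is not short. Combining both cases, for all $k\ge k_0$,

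$$b_kh_k\le\frac{t_kh_k}\mu+b_kH(s_k)+e_k,\qquad e_k=\Big(2+\frac\mu\sigma\Big)\rho_k^2\,\frac{b_k}{B_k}, \tag{9}$$

and $\sum e_k<\infty$ by (T).

Let $S_N=\sum_{k=1}^Nt_kh_k$. The intervals $[T_k+\mu B_{k-1},\,s_k]$, $k\ge2$, do not overlap, and their lengths are $\mu b_k$. Since $H$ is decreasing,

$$\mu\sum_{k=2}^Nb_kH(s_k)\le\int_0^{T_{N+1}+\mu B_N}H(s)\,ds\le S_N+\mu B_Nh_{N+1}. \tag{10}$$

We now sum by parts and use (9) and (10). The terms $B_Nh_{N+1}$ cancel, and we get

$$\sum_{k=1}^NB_k\Delta_k=B_1h_1+\sum_{k=2}^Nb_kh_k-B_Nh_{N+1}\le K+\frac2\mu S_N=K+\frac\sigma2S_N, \tag{11}$$

where $K=B_1h_1+\sum_{2\le k<k_0}b_kh_k+\sum_{k\ge k_0}e_k$ does not depend on $N$.

Let $y$ be a solution. Summing (6), and using $\beta_k\le B_k$ and (11),
$$2S_N\le\|x^1-y\|^2+\frac2\sigma\sum_{k=1}^NB_k\Delta_k\le\|x^1-y\|^2+\frac{2K}\sigma+S_N .$$
So $\{S_N\}$ is bounded, and (11) gives $\sum B_k\Delta_k<\infty$.

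From $\sum t_kh_k<\infty$ and $\sum t_k=\infty$ we get $h_k\to0$, so every cluster point of $\{x^k\}$ is a solution. By (6), Proposition 1 applies to the solution set with $\epsilon_k=2B_k\Delta_k/\sigma$. Hence $\{x^k\}$ converges to a solution. ∎

Condition (3) was used only in Proposition 5, for points $x^k$ and $\xi$ with $\|\xi-x^k\|\le2\mu B_1\|\nabla f(x^k)\|$. So if the iterates are known to be bounded, it is enough to have (3) on a sufficiently large compact convex subset of $C$.

This applies when $\{B_k\}$ is bounded, since the iterates are then bounded by (6). On a compact convex set, a continuous gradient satisfies (3) for some modulus, and (T) is automatic for bounded $\{B_k\}$. We thus recover Theorems 1 and 2 of [10].

## 4 Option (i): necessity of the growth condition

We construct runs which do not converge. In three of the coordinates the method moves from one extreme point of a convex set to the next, as a Frank–Wolfe method would, and drifts along the solution set. Each such move needs a larger stepsize than the previous one. An oscillating fourth coordinate forces very small values of $\gamma_k$, which delays the next move until the growth bound permits it.

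We first describe the one-dimensional pieces of the objective.

**Proposition 6.** *Let $a_m>0$ and $\tau_m>0$ $(m\ge0)$ satisfy $a_{m+1}\le a_m/4$, $\tau_{m+1}\le\tau_m$ and $\tau_m\to0$. There is an even convex $C^1$ function $\varphi$ on $\mathbb R$ with $\varphi(0)=0$ and $\varphi'=\tau_m$ on $[a_m/2,a_m]$ for all $m$. If $\tau_m\le K\omega(a_m)$ for all $m$, then $|\varphi'(s)-\varphi'(s')|\le20K\omega(|s-s'|)$ for all $s,s'$.*

**Proof.** Let $\varphi'$ be odd, equal to $\tau_m$ on $[a_m/2,a_m]$, affine on $[a_{m+1},a_m/2]$, and equal to $\tau_0$ on $[a_0,\infty)$. This function is continuous and nondecreasing, which proves the first claim.

Let $s\in[a_{m+1},a_m]$. The slope of $\varphi'$ on this interval is at most $4\tau_m/a_m\le4K\omega(s)/s$. Consequently $\varphi'(s)\le\tau_{m+1}+4K\omega(s)\le5K\omega(s)$. The bounds $4K\omega(s)/s$ for the slope and $5K\omega(s)$ for the value also hold for $s>a_0$.

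Now take any $s\ne s'$, and let $r=|s-s'|$. If $|s|,|s'|\le2r$, then $|\varphi'(s)-\varphi'(s')|\le10K\omega(2r)\le20K\omega(r)$. Otherwise $s$ and $s'$ have the same sign and absolute values larger than $r$. The slope between them is then at most $4K\omega(r)/r$. ∎

Fix $\theta=(1-\sigma)/20$, $Q=48/\theta$, and a power of two $\Lambda\ge16/(\sigma\theta)$. Put $\alpha_m=Q\Lambda^m$.

**Proposition 7.** *Let $\{D_m\}_{m\ge0}\subset(0,1]$ be nonincreasing with $\sum D_m^2=\infty$. Let $N_m\in\{1,2,4,\dots\}$ satisfy $N_{m+1}\ge\Lambda N_m/2$. Then there exist a compact convex set $C\subset\mathbb R^4$, a convex $C^1$ function $f$ on $\mathbb R^4$, and an infinite run of option (i) with the following properties.*

*i) The run consists of consecutive blocks $m=0,1,\dots$. Block $m$ has $N_m+2$ iterations, in which $\alpha_m\le\beta_k\le3\alpha_m$.*

*ii) The sequence $\{x^k\}$ does not converge.*

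*iii) If $D_m\le K\Lambda^m\omega(D_m/N_m)$ for some $K$ and all $m$, then the problem is of class $\omega$.*

**Proof.** *Step 1: the first three coordinates.* Put
$$w_m=D_m^2\Lambda^{-m},\qquad p_m=D_m4^{-m},\qquad\kappa_m=\theta w_m/p_m=\theta D_m(4/\Lambda)^m .$$
Since $\sum D_m^2=\infty$, we can choose $u_m\in[0,1]$ with $|u_{m+1}-u_m|\le D_{m+1}^2$, taking each of the values $0$ and $1$ infinitely often. Let
$$V_m=(u_m,\,(-1)^mp_m,\,w_m),\qquad Y_m(\lambda)=V_m+\lambda(V_{m+1}-V_m),$$
and let $Z\subset\mathbb R^3$ be the closed convex hull of the points $V_m$.

Let $\chi$ be the function given by Proposition 6 for the sequences $\{p_m\}$ and $\{\kappa_m\}$, and set $F(u,p,w)=w+\chi(p)$. For $0\le\lambda\le1/4$, the second coordinate of $Y_m(\lambda)$ has sign $(-1)^m$ and absolute value in $[p_m/2,p_m]$. Hence

$$\nabla F(Y_m(\lambda))=g_m:=(0,\,(-1)^m\kappa_m,\,1)\qquad(0\le\lambda\le1/4). \tag{12}$$

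Let $\eta_m=\langle g_m,V_m-V_{m+1}\rangle=w_m-w_{m+1}+\kappa_m(p_m+p_{m+1})$. Since $w_{m+1}\le\theta w_m=\kappa_mp_m$,

$$w_m\le\eta_m\le(1+2\theta)w_m. \tag{13}$$

*Step 2: the projections.* We claim that

$$P_Z(Y_m(\lambda)-\beta g_m)=V_{m+1}\qquad(0\le\lambda\le1,\ \beta\ge\alpha_m). \tag{14}$$

This means that $\langle\beta g_m+(1-\lambda)(V_{m+1}-V_m),\,V_j-V_{m+1}\rangle\ge0$ for all $j$. So it suffices to prove $\alpha_mA_j\ge\Pi_j$ for $j\ne m+1$, where
$$A_j=\langle g_m,V_j-V_{m+1}\rangle,\qquad\Pi_j=|\langle V_{m+1}-V_m,V_j-V_{m+1}\rangle| .$$

If $j\le m$, then $\kappa_m\le\kappa_j$, and
$$A_j\ge w_j-\kappa_jp_j-w_{m+1}\ge(1-2\theta)w_j\ge w_j/2,$$
$$\Pi_j\le D_{m+1}^2+4p_mp_j+w_mw_j\le6D_j^2 .$$
Thus $\alpha_mA_j\ge QD_j^2/2\ge\Pi_j$.

If $j\ge m+2$, then $p_j\le p_{m+1}/4$, and
$$A_j\ge\tfrac34\kappa_mp_{m+1}-w_{m+1}\ge\Big(\frac{3\theta}{16}-\frac1\Lambda\Big)D_mD_{m+1}\Lambda^{-m}\ge\frac\theta8D_mD_{m+1}\Lambda^{-m},$$
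$$\Pi_j\le D_{m+1}^2+4p_mp_{m+1}+w_mw_{m+1}\le6D_mD_{m+1}.$$
Since $Q\theta/8=6$, claim (14) follows.

*Step 3: the fourth coordinate.* Define $\varepsilon_m$, $\tau_m>0$ and $a_m$ by

$$\varepsilon_m=\frac1{\Lambda N_m},\qquad\sigma\alpha_m\tau_m^2=\tfrac34(1-\sigma)w_m,\qquad2a_m=\varepsilon_m\alpha_m\tau_m. \tag{15}$$

Then $\varepsilon_m$ is a power of $1/2$. Moreover $\tau_m=c_1D_m\Lambda^{-m}$ and $a_m=c_2D_m/N_m$, with $c_1,c_2>0$ independent of $m$. In particular $a_{m+1}\le2a_m/\Lambda$. Let $\varphi$ be given by Proposition 6 for $\{a_m\}$ and $\{\tau_m\}$, and put
$$f(u,p,w,v)=F(u,p,w)+\varphi(v),\qquad C=Z\times[-R,R],\qquad R=a_0+3Qc_1 .$$

We have $\kappa_m\le p_m\le\omega(p_m)/\omega(1)$. Under the hypothesis of (iii) we also have $\tau_m\le c_1K\max\{1,1/c_2\}\,\omega(a_m)$. Hence (iii) follows from Proposition 6.

*Step 4: the Armijo test.* Let $x=(Y_m(\lambda),v)$ with $0\le\lambda\le1/4$ and $|v|\le a_m$, and let $\beta\in[\alpha_m,3\alpha_m]$. Then $|v-\beta\varphi'(v)|\le R$. By (12) and (14),

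$$d(x,\beta)=\big((1-\lambda)(V_{m+1}-V_m),\,-\beta\varphi'(v)\big),\qquad\delta(x,\beta)=(1-\lambda)\eta_m+\beta\varphi'(v)^2. \tag{16}$$

Since $\delta(x,\beta)>0$, the point $x$ is not a solution. A step with factor $\gamma$ replaces $\lambda$ by $\lambda+\gamma(1-\lambda)$.

Suppose in addition that $|v|=a_m$ and $\lambda+\gamma\le1/4$. Along the step, $F$ decreases by exactly $\gamma(1-\lambda)\eta_m$. The fourth coordinate moves by $s=\gamma\beta\tau_m$, and its absolute value becomes $|s-a_m|$. By (15) and (16), the test (2) is equivalent to

$$\varphi(s-a_m)-\varphi(a_m)\le\sigma\tau_ms\Big(\frac{\zeta\alpha_m}\beta-1\Big),\qquad\zeta=\frac{4(1-\lambda)\eta_m}{3w_m}. \tag{17}$$

By (13) and $\theta<1/20$, we have $1\le\zeta<3/2$.

For fixed $x$ and $\beta$, convexity of $f$ implies that the acceptable values of $\gamma$ form an interval with left endpoint $0$. Therefore the search returns a given $\gamma\in\{\frac12,\frac14,\dots\}$ whenever $\gamma$ is acceptable and $2\gamma$ is not.

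*Step 5: block $m$.* We start at $(V_m,\pm a_m)$ and reach $(V_{m+1},\pm a_{m+1})$ in three stages. The signs are irrelevant because $\varphi$ is even. In stages (a) and (b) we will have $\lambda\le N_m\varepsilon_m=1/\Lambda$, and we only test values $\gamma\le2\varepsilon_m$. Thus $\lambda+\gamma\le3/\Lambda\le1/4$, and (17) applies.

(a) Perform $N_m$ iterations with $\beta=\alpha_m$. For $\gamma=\varepsilon_m$ we have $s=2a_m$. The left side of (17) is zero and the right side is nonnegative, so this $\gamma$ is acceptable.

For $\gamma=2\varepsilon_m$ we have $s=4a_m$. The left side is $\varphi(3a_m)-\varphi(a_m)\ge2\tau_ma_m$, and the right side is less than $2\sigma\tau_ma_m$, so this $\gamma$ is rejected. Each of these iterations therefore has $\gamma_k=\varepsilon_m$, and changes $v$ into $-v$.

(b) By (15), $\alpha_m\tau_{m+1}=2N_{m+1}a_{m+1}\ge2a_{m+1}$. The intermediate value theorem gives $v_m\in(0,a_{m+1}]$ with

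$$\alpha_m\varphi'(v_m)-v_m=a_{m+1}. \tag{18}$$

Note that $v_m\le2a_m/\Lambda\le(1-\sigma)a_m/2$. Perform one iteration with $\beta=2\alpha_m(1+v_m/a_m)\in[2\alpha_m,3\alpha_m]$.

For $\gamma=\varepsilon_m/4$ we have $s=a_m+v_m$. The left side of (17) is $\varphi(v_m)-\varphi(a_m)\le-\tau_ma_m/2$. The right side is
$$\sigma\tau_m(\zeta a_m/2-s)\ge-\sigma\tau_m(a_m/2+v_m)\ge-\tau_ma_m/2,$$
so this $\gamma$ is acceptable.

For $\gamma=\varepsilon_m/2$ the left side is $\varphi(a_m+2v_m)-\varphi(a_m)>0$. The right side is negative, because $\zeta\alpha_m/\beta<3/4$. Hence $\gamma_k=\varepsilon_m/4$. After this iteration $|v|=v_m$ and $\lambda\le1/4$.

(c) Perform one iteration with $\beta=\alpha_m$. By (16) and (18), the full step leads to $(V_{m+1},\pm a_{m+1})$. We check that it is acceptable.

The term $\chi$ does not increase, because the second coordinate has absolute value at least $p_m/2$ before the step and $p_{m+1}$ after it. So, by (13),
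$$F(Y_m(\lambda))-F(V_{m+1})-\sigma(1-\lambda)\eta_m\ge(1-\lambda)(1-\sigma-3\theta)w_m\ge\tfrac12(1-\sigma)w_m .$$
For the fourth coordinate, (18) gives $\alpha_m\varphi'(v_m)^2=\varphi'(v_m)(v_m+a_{m+1})\le\tau_ma_m$. Also $\varphi(a_{m+1})\le\tau_ma_m$. Using (15),
$$\varphi(a_{m+1})-\varphi(v_m)+\sigma\alpha_m\varphi'(v_m)^2\le2\tau_ma_m=\frac{3\varepsilon_m}{4\sigma}(1-\sigma)w_m\le\tfrac12(1-\sigma)w_m .$$
The last two displays and (16) prove (2) with $\gamma=1$.

Starting from $x^1=(V_0,a_0)$ and concatenating the blocks, we obtain (i). At the start of block $m$ the first coordinate is $u_m$, which proves (ii). ∎

**Theorem 2.** *Let $\sigma\in(0,1)$ and let $\{B_k\}$ be a growth bound.*

*i) If $\{B_k\}$ is unbounded, there is a problem (1) with compact $C\subset\mathbb R^4$ on which an infinite run of option (i) obeys $\{B_k\}$ and does not converge.*

*ii) Let $\omega$ be a modulus. Suppose that there are $M>0$ and a nonincreasing sequence $\{r_k\}\subset(0,1]$ such that $r_k\le\rho_k(M)$ for large $k$ and $\sum_{k\ge2}r_k^2(B_k-B_{k-1})/B_k=\infty$. Then there is such a problem of class $\omega$.*

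*iii) Suppose that $\{\rho_k(M)\}_k$ is eventually monotone for each $M>0$. Then $\{B_k\}$ is safe for the class $\omega$ if and only if (T) holds.*

**Proof.** We prove (i) and (ii) together. The divergence of the series in (ii) forces $\{B_k\}$ to be unbounded. So in both cases we can define $N_m$ as the least element of $\{1,2,4,\dots\}$ with $B_{N_m}\ge\Lambda^mB_1$. Since $B_{2k}\le2B_k$, we have $B_{N_m}<2\Lambda^mB_1$. Since $B_k/k$ is nonincreasing,
$$N_{m+1}/N_m\ge B_{N_{m+1}}/B_{N_m}>\Lambda/2 .$$

In case (i) take $D_m=1$. In case (ii) take $D_m=r_{N_m}$. Then
$$\sum_{N_m<k\le N_{m+1}}r_k^2\,\frac{B_k-B_{k-1}}{B_k}\le D_m^2\,\frac{B_{N_{m+1}}}{B_{N_m}}\le2\Lambda D_m^2,$$
so $\sum D_m^2=\infty$. After increasing $M$, we have $r_k\le MB_k\omega(r_k/k)$ for all $k$. Hence $D_m\le2MB_1\Lambda^m\omega(D_m/N_m)$, which is the hypothesis of Proposition 7(iii).

Apply Proposition 7. If iteration $k$ belongs to block $m\ge1$, then $k>N_{m-1}$, so $B_k\ge\Lambda^{m-1}B_1$. This inequality also holds for $m=0$. Therefore $Q\le\beta_k\le cB_k$ for all $k$, with $c=3Q\Lambda/B_1$.

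Replace $f$ by $cf$ and $\beta_k$ by $\beta_k/c$. The directions and the outcomes of the test (2) do not change. So the iterates are the same, and the run now obeys $\{B_k\}$.

iii) Sufficiency is Theorem 1. Suppose that the series in (T) diverges for some $M$. By eventual monotonicity, $\rho_k(M)>0$ for all large $k$. If $\rho_k(M)$ is eventually nonincreasing, apply (ii) with $r_k=\rho_k(M)$ for large $k$ and $r_k=1$ before. If it is eventually nondecreasing, apply (ii) with $r_k$ equal to a small positive constant. Solutions of the resulting problem exist because $C$ is compact. ∎

**Corollary 1.** *Let $\sigma\in(0,1)$ and let $\{B_k\}$ be a growth bound.*

*i) $\{B_k\}$ is safe for the problems whose gradient is Lipschitz continuous on $C$ if and only if $B_k/k\to0$.*

*ii) Let $0<\nu<1$. Then $\{B_k\}$ is safe for the problems whose gradient is $\nu$-Hölder continuous on $C$ if*

$$\sum_{k\ge1}\Big(\frac{B_k^2}{k^{1+\nu}}\Big)^{1/(1-\nu)}<\infty. \tag{19}$$

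*If $B_k/k^\nu$ is eventually monotone, then (19) is also necessary.*

*iii) $\{B_k\}$ is safe for all convex $C^1$ problems if and only if it is bounded.*

**Proof.** i) For $\omega(s)=s$, the number $\rho_k(M)$ equals $1$ if $MB_k\ge k$ and $0$ otherwise, so it is nonincreasing in $k$. If $B_k/k\to0$, each series in (T) has finitely many nonzero terms. Conversely, (T) implies $B_k/k\to0$ by Proposition 4. Apply Theorem 2(iii).

ii) Let $\omega(s)=s^\nu$ and $q=2/(1-\nu)$. Then $\rho_k(M)^2=\min\{1,(MB_kk^{-\nu})^q\}$, and the series in (19) is $\sum B_k^qk^{-1-\nu q}$. By Theorems 1 and 2(iii), it suffices to show that (19) is equivalent to (T).

Since $(B_k-B_{k-1})/B_k\le1/k$, (19) implies (T). Conversely, assume (T), and put $B_0=0$. By Proposition 4, $\rho_k(1)<1$ for large $k$, so $\sum_jj^{-\nu q}B_j^{q-1}(B_j-B_{j-1})<\infty$. Interchanging sums of nonnegative terms,
$$\sum_kB_k^qk^{-1-\nu q}=\sum_j(B_j^q-B_{j-1}^q)\sum_{k\ge j}k^{-1-\nu q}\le\Big(q+\frac1\nu\Big)\sum_jj^{-\nu q}B_j^{q-1}(B_j-B_{j-1})<\infty .$$

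iii) Sufficiency is [10, Theorem 1], recovered at the end of Section 3. Necessity is Theorem 2(i). ∎

## 5 Final remarks

**1.** The estimates in the proof of Theorem 1 do not involve the dimension. In a real Hilbert space they give weak convergence to a solution. One uses the weak version of Proposition 1 (see [13, Fact 2.3]), and notes that $h_k\to0$ makes every weak cluster point a solution.

**2.** Corollary 1(iii) concerns bounds fixed in advance. A bound which depends on the run may grow even when $\nabla f$ is merely continuous. Suppose that (1) has solutions, and that in option (i) we have $\inf\bar\beta_k>0$ and $\bar\beta_k\le\sigma(A+T_k)$ for some $A>0$. Then every infinite run converges to a solution.

Indeed, if $\{T_k\}$ is bounded, this is [10, Theorem 1]. Otherwise, (6) shows that
$$W_k(y)=\|x^k-y\|^2+2(A+T_k)h_k$$
is nonincreasing for each solution $y$. So $\{x^k\}$ is bounded, $h_k\to0$, and all cluster points are solutions. If $y$ and $y'$ are cluster points, the convergent sequence $W_k(y)-W_k(y')$ has both $\|y-y'\|^2$ and $-\|y-y'\|^2$ as subsequential limits. Hence $y=y'$.

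Functions like $W_k$ are familiar from the proximal point method [9]. Taking differences to cancel the function values is the device used in [11].

**3.** We have not proved that (T) is necessary for option (ii), or for option (i) without a monotonicity condition, or when $n\le3$. The stepsizes in our counterexamples are chosen for the purpose, and are not given by the spectral formula of [5]. The nonmonotone search discussed in [10, Section 5] is not treated here.
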